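# An order-optimal sample size for detecting multivariate differentially expressed genes in Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A gene is multivariate differentially expressed (MDE) if it depends on the target variable given some set of other genes. For strictly positive distributions with composition and weak transitivity (PCWT), Nilsson et al. proved that the MDE genes are those joined to the target by chains of pairwise dependencies. This gives consistency for each fixed distribution, but no sample size, since the chain leading to a strong gene can be arbitrarily weak.

**Results:** We prove a quantitative form of this theorem. Define the effect of a gene as its largest absolute partial correlation with the target, over all conditioning sets. For PCWT distributions with nonsingular covariance and at most $m$ MDE genes, merging clusters whose canonical correlation is at least $\varepsilon/(1+(m-1)\varepsilon)$ finds every gene of effect at least $\varepsilon$, and only MDE genes. This threshold is best possible. For jointly Gaussian data on $n$ genes, known $m$ and $\varepsilon\le 1/144$, the number of arrays needed to achieve the same guarantee with probability $2/3$ is of exact order
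$$\frac{m+\log n}{\varepsilon^2}+\frac{m\log(en/m)}{\varepsilon}.$$
The upper bound uses subset search and extends to sub-Gaussian PCWT distributions. A polynomial-time algorithm attains the same order when $\varepsilon\le1/m$.

**Conclusion:** In Gaussian data, strong MDE genes can be detected with a sample size logarithmic in $n$, without assumptions on the condition number or on the strength of intermediate dependencies.

## Background

A gene may look unrelated to a disease when examined alone, yet separate patients clearly once other genes are taken into account. Finding all such genes appears to require a search over conditioning sets. Nilsson et al. [1] showed that for PCWT distributions it is enough to follow pairwise dependencies outward from the target, and based their Recursive Independence Test (RIT) on this fact. Related characterizations appear in [2–4], and Peña [5] gave a finer criterion for reading dependencies from the pairwise graph. These characterizations concern exact dependence. They do not determine how many arrays an experiment needs.

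High-dimensional guarantees are available for neighbouring problems. Covariance thresholding [6] finds the pairwise links that exceed the noise level. The PC algorithm is consistent when the relevant nonzero partial correlations are bounded away from zero [7]. Gaussian graphical models can be learned without a condition number bound if every edge is strong, by subset search in general [8] and in polynomial time for special classes [9]. To recover the MDE genes in any of these ways, one must assume that the links along the way are strong. A strong effect of the gene itself does not imply this.

In this paper we let the guarantee depend only on the effect of the gene to be found. We give a sharp quantitative version of the theorem of [1], turn it into an efficient algorithm, and determine the minimax sample size for Gaussian data. To our knowledge, this sample size was not previously known.

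Several of our tools come from earlier work. Agglomerative clustering by canonical correlation is due to Bühlmann et al. [10], who used it to prepare variables for sparse regression. Our analysis of it uses block diagonal dominance [11]. Sample splitting is used as in [12], and second-order nuisance effects are familiar from precision matrix estimation [13]. The lower bound uses the second moment method, as in submatrix detection [14].

### Theoretical background

We observe $l$ independent copies of $X=(X_0,\dots,X_n)$, where $X_0=Y$ is a class label or a quantitative trait and $X_1,\dots,X_n$ are genes. Let $V=\{0,\dots,n\}$. The set of MDE genes is
$$M=\{j\ge1: X_j\not\perp Y\mid X_S\text{ for some }S\subseteq V\setminus\{0,j\}\},$$
and we write $B=M\cup\{0\}$.

A distribution is PCWT if it is strictly positive and has the following two properties, for disjoint sets of variables and a further single variable $k$:

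- *Composition:* $A\perp D\mid S$ and $A\perp D'\mid S$ imply $A\perp D\cup D'\mid S$.
- *Weak transitivity:* $A\perp D\mid S$ and $A\perp D\mid S\cup\{k\}$ imply $A\perp k\mid S$ or $D\perp k\mid S$.

Nonsingular Gaussians are PCWT [3]. Theorem 1 of [1] states that for a PCWT distribution, $M$ is the set of genes joined to $Y$ by a chain of marginally dependent pairs. By composition it follows that
$$X_B\perp X_{V\setminus B}.\tag{1}$$

Fix integers $1\le m\le n$. We call a distribution **admissible** if it satisfies (1), has a positive definite covariance matrix $\Sigma$, and has $|M|\le m$. This includes every PCWT distribution with the last two properties. The genes outside $M$ may have any dependence structure. A distribution is **$K$-sub-Gaussian** if
$$\mathbb E\exp\big(v^\top(X-\mathbb EX)\big)\le\exp(K^2v^\top\Sigma v/2)\quad\text{for all }v.$$
Gaussians have $K=1$. We write $C_K$ for constants depending only on $K$.

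Let $\rho(j\mid S)$ be the partial correlation of $Y$ and $X_j$ given $X_S$. For $0<\varepsilon<1$, define
$$r_j=\max_{S\subseteq V\setminus\{0,j\}}|\rho(j\mid S)|,\qquad M_\varepsilon=\{j:r_j\ge\varepsilon\}.$$
By (1),
$$\rho(j\mid S)=0\ \text{ for }j\notin B,\qquad \rho(j\mid S)=\rho(j\mid S\cap B)\ \text{ for }j\in M.\tag{2}$$
Hence $M_\varepsilon\subseteq M$. For Gaussian data, $M=\{j:r_j>0\}$.

We call a gene list $\hat M$ **$\varepsilon$-correct** if
$$M_\varepsilon\subseteq\hat M\subseteq M.$$
Such a list contains every strong gene and no false positive. It equals $M$ when all MDE genes have effect at least $\varepsilon$.

## Results

### Pairwise chains are not sufficient

Let $Y,Z,\xi$ be independent standard normal variables, and put
$$X_1=Z,\qquad X_2=Z+\delta(Y+\xi),\qquad\delta>0.$$
Then $\rho(2\mid\{1\})=1/\sqrt2$ for every $\delta$. However, $X_1$ is independent of $Y$, and as $\delta\to0$ the law of $(Y,X_2)$ tends in total variation to that of an independent pair. For any fixed $l$ and any pairwise tests of level $\alpha$, RIT therefore reports a gene with probability at most $2\alpha+o(1)$.

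Thus no sample size makes RIT uniformly reliable, even for two Gaussian genes. The remedy is to join $X_1$ and $X_2$ first, and then test the pair against $Y$.

### A quantitative chain theorem

For disjoint sets $a,b\subseteq V$, the canonical correlation $\kappa(a,b)$ is the largest correlation between a linear combination of $X_a$ and one of $X_b$. It is zero if either set is empty.

Start with every variable in its own cluster. As long as two clusters have $\kappa\ge\tau$, merge such a pair. Let $\hat M_\tau$ be the set of genes in the final cluster of $Y$.

**Theorem 1** *Let $\tau^*=\varepsilon/(1+(m-1)\varepsilon)$. For every admissible distribution, every $0<\tau\le\tau^*$ and every order of merging,*
$$M_\varepsilon\subseteq\hat M_\tau\subseteq M.$$
*Conversely, for all $m,n,\varepsilon$ there is an admissible Gaussian distribution with $|M_\varepsilon|=m$ and $\hat M_\tau=\emptyset$ for every $\tau>\tau^*$.*

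All proofs are given in the Methods section. The threshold involves neither $n$ nor the condition number of $\Sigma$.

The two inclusions also hold, with the same proof, if we merge by maximal correlation over all square-integrable functions of the clusters. This measure dominates $\kappa$ and vanishes exactly under independence. For a PCWT distribution and small enough $\tau$, the output is then the chain-connected set of [1]. Theorem 1 specifies which genes are still guaranteed to be found when weak dependencies cannot be seen.

### The Cluster Merging Test

With data, we use the sample canonical correlation $\hat\kappa$. Small clusters can be tested more precisely than large ones, so we let the threshold depend on size. The Cluster Merging Test (CMT) takes $m$ and $\varepsilon$ as inputs:

1. Set $t=\min\{\varepsilon/4,\sqrt{\varepsilon/(128m)}\}$ and start from singleton clusters.
2. Call two clusters $a,b$ *eligible* if $s=|a|+|b|\le m+1$ and
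$$\hat\kappa(a,b)\ge\min\Big\{t,\ \frac{\sqrt s}{3(m+1)}\Big\}.$$
3. While an eligible pair exists, merge the one with the largest $\hat\kappa$, breaking ties by a fixed order on pairs of sets.
4. Report the genes in the cluster of $Y$.

There are at most $n$ merges, and each creates at most $n$ new pairs. CMT thus computes $O(n^2)$ canonical correlations and runs in time polynomial in $n$ and $l$.

**Theorem 2** *Let $0<\alpha<1$ and $L=\log(en/\alpha)$. For every admissible $K$-sub-Gaussian distribution, CMT is $\varepsilon$-correct with probability at least $1-\alpha$, provided that*
$$l\ge C_K\Big(\frac{m+L}{\varepsilon^2}+\frac{m^2}{\varepsilon}+m^2L\Big).$$

For $\varepsilon\le1/m$, this requirement is of order $(m+L)/\varepsilon^2$.

### The optimal number of arrays

If subset search is allowed, one could estimate every partial correlation of order less than $m$. A union bound then asks for about $m\log(en/m)/\varepsilon^2$ arrays. This is more than necessary. Genes whose canonical correlation with a set is $\theta$ change the partial correlations inside that set by only $O(\theta^2)$. The search can therefore be done at the coarser accuracy $\sqrt\varepsilon$.

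The Closed Set Test (CST) splits the arrays into two halves:

1. On the first half, call $N\subseteq V$ *closed* if $|N|\le m+1$ and $\hat\kappa(N,D)\le\sqrt\varepsilon/8$ for every $D\subseteq V\setminus N$ with $|D|\le m$.
2. For each gene $j$, let $N_j$ be the first closed set, in a fixed order, that contains $\{0,j\}$. If there is none, discard $j$.
3. On the second half, report $j$ if $|\hat\rho(j\mid S)|\ge\varepsilon/2$ for some $S\subseteq N_j\setminus\{0,j\}$.

**Theorem 3** *With $\alpha$ and $L$ as above, for every admissible $K$-sub-Gaussian distribution, CST is $\varepsilon$-correct with probability at least $1-\alpha$, provided that*
$$l\ge C_K\Big(\frac{m+L}{\varepsilon^2}+\frac{m\log(en/m)}{\varepsilon}\Big).$$

The saving over the direct bound is unbounded when $m$, $n/m$ and $1/\varepsilon$ all grow. At fixed confidence, no further saving is possible beyond a constant factor.

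**Theorem 4** *There is an absolute constant $c>0$ such that the following holds for all $1\le m\le n$ and $0<\varepsilon\le1/144$. If a procedure is $\varepsilon$-correct with probability at least $2/3$ for every admissible jointly Gaussian distribution, then*
$$l\ge c\Big(\frac{m+\log n}{\varepsilon^2}+\frac{m\log(en/m)}{\varepsilon}\Big).$$

Thus CST has the optimal order throughout this range, and CMT has it whenever also $\varepsilon\le1/m$.

### Application to two-class data

The upper bounds cover the usual two-class model, which is also the one simulated in [1]. Let $Y\in\{-1,+1\}$ be nonconstant and let $X_j=\mu_j+\delta_jY+\xi_j$, where $\xi$ is a nonsingular Gaussian vector independent of $Y$.

Given $(Y,X_S)$, the gene $X_j$ is Gaussian with affine mean and constant variance. So $X_j\perp Y\mid X_S$ holds exactly when the coefficient of $Y$ vanishes, that is, when $\rho(j\mid S)=0$. Hence $M=\{j:r_j>0\}$, a set determined by $\Sigma$.

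Applying the theorem of [1] to the Gaussian with covariance $\Sigma$ shows that no nonzero covariance joins $B$ to its complement. For $k\notin B$ this forces $\delta_k=0$ and $\operatorname{Cov}(\xi_j,\xi_k)=0$ for all $j\in M$, which gives (1). Finally, Hoeffding's lemma gives $K^2=1/\operatorname{Var}Y$.

Theorems 1–3 therefore apply whenever $|M|\le m$, with constants depending only on the class proportions.

## Discussion

The optimal sample size has three sources. Locating one gene among $n$ costs $\log n/\varepsilon^2$. Detecting an unknown combination of $m$ known genes costs $m/\varepsilon^2$. Finding the genes on which to condition costs $m\log(en/m)/\varepsilon$. The distributions used in Theorem 4 have bounded condition numbers, so allowing nearly collinear genes does not change the minimax order.

Our results have some limitations. Effects are measured by partial correlation. In the jointly Gaussian and equal-covariance two-class models this captures every MDE gene. In other PCWT distributions a gene with a purely nonlinear effect may have $r_j=0$, and Theorems 2 and 3 do not promise to find it. Both algorithms need an upper bound $m$, and we have not optimized the constants or evaluated the algorithms on data.

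We also leave open whether the optimal order is attainable in polynomial time for $\varepsilon\gg1/m$. For fixed $\varepsilon$, CMT uses about $m^2\log n$ arrays, where $m\log(en/m)$ suffice. A similar gap in sparse principal component detection is unavoidable under a planted clique hypothesis [15].

## Conclusion

Chains of pairwise dependencies identify the MDE genes of a PCWT distribution, but they can miss strong genes at any given sample size. Merging clusters repairs this with a sharp threshold. For Gaussian data and $\varepsilon\le1/144$, the number of arrays needed for an $\varepsilon$-correct list is now determined up to a constant factor.

## Methods

### Three matrix lemmas

For a positive definite matrix $G$, write $\kappa_G$ and $\rho_G$ for the quantities computed with $G$ as covariance matrix. Thus
$$\kappa_G(a,b)=\|G_{aa}^{-1/2}G_{ab}G_{bb}^{-1/2}\|,$$
where $\|\cdot\|$ is the operator norm. This value is unchanged by invertible linear transformations within $a$ or within $b$, and it cannot increase when either set shrinks.

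Say that $H$ is *$\eta$-close* to $G$ if $(1-\eta)G\preceq H\preceq(1+\eta)G$.

**Lemma 1** *If $H$ is $\eta$-close to $G$ and $\eta\le1/2$, then corresponding canonical correlations, and corresponding partial correlations, differ by at most $4\eta$.*

*Proof.* Suppose $x^\top Gx=y^\top Gy=1$. Then $|x^\top(H-G)y|\le\eta$, and $h=(x^\top Hx\cdot y^\top Hy)^{1/2}$ lies in $[1-\eta,1+\eta]$. Hence
$$|x^\top Hy/h-x^\top Gy|\le\frac{2\eta}{1-\eta}\le4\eta.$$
Maximizing gives the claim for canonical correlations. Schur complements are monotone and homogeneous, so the $2\times2$ residual covariance matrices are also $\eta$-close. The same inequality then applies to partial correlations. ∎

**Lemma 2** *Let $\{0,j\}\subseteq N$, let $S$ be disjoint from $\{0,j\}$, and put $\theta=\kappa_G(N,S\setminus N)$. If $\theta^2\le1/2$, then*
$$|\rho_G(j\mid S)-\rho_G(j\mid S\cap N)|\le4\theta^2.$$

*Proof.* Put $D=S\setminus N$ and $H=G_{NN}-G_{ND}G_{DD}^{-1}G_{DN}$. By the definition of $\theta$, we have $(1-\theta^2)G_{NN}\preceq H\preceq G_{NN}$. Taking Schur complements in two steps gives $\rho_G(j\mid S)=\rho_H(j\mid S\cap N)$. Now apply Lemma 1. ∎

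Given a partition of the indices of $G$ into clusters, let $G_0$ be the block diagonal part of $G$. We call $\Gamma=G_0^{-1/2}GG_0^{-1/2}$ the *whitened* matrix. Its diagonal blocks are identities, and $\|\Gamma_{ab}\|=\kappa_G(a,b)$ for distinct clusters.

**Lemma 3** *Partition the indices of $G$ into at most $q$ clusters whose pairwise canonical correlations are at most $\tau$, where $(q-2)\tau<1$. If $0$ and $j$ lie in different clusters, then for every $S$,*
$$|\rho_G(j\mid S)|\le\tau':=\frac{\tau}{1-(q-2)\tau}.$$

*Proof.* Restrict $G$ and the clusters to $S\cup\{0,j\}$. This preserves the hypotheses. Let $\Gamma$ be the whitened matrix, and put $\Theta=\Gamma^{-1}$ and $\Omega=G^{-1}$.

Take a cluster $a$, a vector $x$ supported on $a$, and $w=\Theta x$. For each cluster $b\ne a$, the equation $(\Gamma w)_b=0$ reads
$$w_b=-\sum_{b'\ne b}\Gamma_{bb'}w_{b'}.$$
Thus $\mu=\max_{b\ne a}\|w_b\|$ satisfies $\mu\le\tau\|w_a\|+(q-2)\tau\mu$, so $\mu\le\tau'\|w_a\|$. Since $x$ was arbitrary,
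$$\|\Theta_{ba}\Theta_{aa}^{-1}\|\le\tau'\quad\text{for all distinct clusters }a,b.$$

Now let $0\in a$ and $j\in b$. The number $\kappa_\Theta(a,b)^2$ is the largest eigenvalue of $(\Theta_{ba}\Theta_{aa}^{-1})(\Theta_{ab}\Theta_{bb}^{-1})$, so it is at most $\tau'^2$. Since $\Theta=G_0^{1/2}\Omega G_0^{1/2}$, we have $\kappa_\Omega(a,b)=\kappa_\Theta(a,b)$. Therefore
$$|\rho_G(j\mid S)|=\frac{|\Omega_{0j}|}{\sqrt{\Omega_{00}\Omega_{jj}}}\le\kappa_\Omega(a,b)\le\tau'.\qquad∎$$

### Proof of Theorem 1

By (1), no merge joins a subset of $B$ to a subset of its complement. Hence $\hat M_\tau\subseteq M$.

At termination, $B$ is partitioned into at most $m+1$ clusters, and their pairwise canonical correlations are bounded by some $\tau_0<\tau^*$. Note that $(m-1)\tau^*<1$. For $j\in M\setminus\hat M_\tau$, equation (2) and Lemma 3 give
$$r_j\le\frac{\tau_0}{1-(m-1)\tau_0}<\frac{\tau^*}{1-(m-1)\tau^*}=\varepsilon.$$

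For the converse, let $X_0,\dots,X_m$ be Gaussian with covariance $(1+\tau^*)I-\tau^*\mathbf1\mathbf1^\top$, and let the other genes be independent standard normals. The matrix is positive definite because $m\tau^*<1$. Its inverse is proportional to
$$I+\frac{\tau^*}{1-m\tau^*}\mathbf1\mathbf1^\top.$$
So each of the $m$ genes has absolute partial correlation $\tau^*/(1-(m-1)\tau^*)=\varepsilon$ with $Y$, given the others. No pairwise correlation exceeds $\tau^*$ in absolute value, so nothing is merged when $\tau>\tau^*$. ∎

### Sample quantities

We remove the mean by replacing disjoint pairs of arrays with their differences divided by $\sqrt2$. This halves $l$ and preserves $\Sigma$, $K$ and the independence (1) for the original set $B$. The proofs use nothing else, so we assume mean zero and put $\hat\Sigma=l^{-1}\sum_i x^{(i)}x^{(i)\top}$.

The value $\hat\kappa(a,b)$ is the cosine of the smallest angle between the subspaces of $\mathbb R^l$ spanned by the data columns of $a$ and of $b$, and is zero if either subspace is trivial. It equals $\kappa_{\hat\Sigma}(a,b)$ when the relevant submatrix is nonsingular. Likewise $\hat\rho=\rho_{\hat\Sigma}$, taken to be zero in singular cases.

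Call a set $T$ *$\eta$-accurate* if $\hat\Sigma_{TT}$ is $\eta$-close to $\Sigma_{TT}$. We use the standard covariance bound [16, Theorem 4.6.1], applied to $\Sigma_{TT}^{-1/2}X_T$. For fixed $T$, $0<\eta<1$ and $u>0$,
$$l\ge C_K\frac{|T|+u}{\eta^2}\quad\Longrightarrow\quad P(T\text{ is not }\eta\text{-accurate})\le2e^{-u}.\tag{3}$$

### Proof of Theorem 2

Let $H$ be the $l\times|B|$ data matrix of $B$, multiplied on the right by $\Sigma_{BB}^{-1/2}$. Let $\mathcal F$ be the family of all clusters that arise when the merging steps are run on $V\setminus B$ alone. Then $|\mathcal F|\le2n$. For $b\in\mathcal F$, let $\Pi_b$ be the orthogonal projection onto the span of the data columns of $b$.

*Three events.* We show that each of the following fails with probability at most $\alpha/3$:

- (a) $B$ is $(\varepsilon/8)$-accurate.
- (b) For $2\le s\le m+1$, every set of size $s$ is $\eta_s$-accurate, where $\eta_s=\sqrt s/(13(m+1))$.
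- (c) $\|\Pi_bH\|<t\sqrt{l/2}$ for all $b\in\mathcal F$.

For (a), this follows from (3). For (b), there are at most $(n+1)^s\le e^{sL}$ sets of size $s$. Apply (3) with $u=4sL$, which requires $l\ge C_Km^2L$. The total failure probability is at most $\sum_{s\ge2}2e^{-3sL}\le\alpha/3$.

For (c), condition on the data outside $B$. This fixes $\mathcal F$ and the projections, and by (1) it leaves the law of $H$ unchanged. The rows of $H$ are independent, so for unit vectors $h,x$,
$$P(|h^\top Hx|\ge y)\le2e^{-y^2/(2K^2)}.$$
The unit spheres of $\mathbb R^B$ and of the range of $\Pi_b$ have $1/4$-nets of size at most $9^{m+1}$. The norm $\|\Pi_bH\|$ is at most twice the maximum of $|h^\top Hx|$ over these nets. Thus (c) fails with probability at most
$$4n\cdot81^{m+1}\exp\big(-t^2l/(16K^2)\big).$$
This is at most $\alpha/3$ once $l\ge C_K(m+L)(\varepsilon^{-2}+m/\varepsilon)$. The hypothesis of the theorem implies this, since $2mL/\varepsilon\le L/\varepsilon^2+m^2L$.

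Assume from now on that (a)–(c) hold.

*No false positives.* Suppose some merge joins $a\subseteq B$ to $b\subseteq V\setminus B$, and consider the first such merge. Each earlier merge outside $B$ chose the best eligible pair outside $B$. Those merges therefore form an initial segment of the run on $V\setminus B$ alone, and $b\in\mathcal F$.

By (a), $\|Hx\|\ge\sqrt{l/2}\,\|x\|$ for all $x$. Together with (c), this gives $\hat\kappa(a,b)<t$. Also $\kappa(a,b)=0$, so with $s=|a|+|b|$, event (b) and Lemma 1 give
$$\hat\kappa(a,b)\le4\eta_s<\frac{\sqrt s}{3(m+1)}.$$
The pair was not eligible, a contradiction.

*No strong gene is missed.* The final clusters inside $B$ partition $B$. Every pair of them meets the size restriction, so every pair falls below both thresholds.

Let $\Gamma$ be the whitened version of $\hat\Sigma_{BB}$ for this partition. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Hence
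$$\|\Gamma-I\|^2\le\sum_{a\ne b}\frac{|a|+|b|}{9(m+1)^2}\le\frac29,$$
and so $\Gamma\succeq I/2$.

Suppose $j\in M$ is not reported. Let $a$ and $b$ be the clusters of $0$ and $j$, and put $N=a\cup b$ and $R=B\setminus N$. The matrix $\Gamma_{NR}$ has at most $2m$ blocks, each of norm less than $t$. Therefore
$$\hat\kappa(N,R)^2\le4\|\Gamma_{NR}\|^2\le8mt^2\le\varepsilon/16.$$

Let $S\subseteq B\setminus\{0,j\}$. Lemma 3 with $q=2$ gives $|\hat\rho(j\mid S\cap N)|\le\hat\kappa(a,b)<\varepsilon/4$. Lemma 2 then gives $|\hat\rho(j\mid S)|<\varepsilon/2$. By (a) and Lemma 1, $|\rho(j\mid S)|<\varepsilon$. By (2), $j\notin M_\varepsilon$. ∎

### Proof of Theorem 3

Put $\theta=\sqrt\varepsilon/8$. There are at most $(en/m)^{3m}$ subsets of $V$ of size $\min\{2m+1,n+1\}$. By (3), with probability at least $1-\alpha/2$, all of them and all their subsets are $(\theta/4)$-accurate on the first half. This requires
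$$l\ge C_K\big(m\log(en/m)+L\big)/\varepsilon.$$
By Lemma 1, every canonical correlation in step 1 is then estimated to within $\theta$.

Condition on the first half, which fixes the sets $N_j$. By (3), with probability at least $1-\alpha/2$, all of them are $(\varepsilon/16)$-accurate on the second half. This requires $l\ge C_K(m+L)/\varepsilon^2$. Every partial correlation in step 3 is then estimated to within $\varepsilon/4$.

Assume both events. If $j\notin M$, all its partial correlations vanish by (2), so $j$ is not reported.

Let $j\in M_\varepsilon$. By (1), the set $B$ is closed, so $N_j$ exists. Since $N_j$ is closed and $|B\setminus N_j|\le m$, we have $\kappa(N_j,B\setminus N_j)\le2\theta$. By (2), we can choose $S\subseteq B$ with $|\rho(j\mid S)|\ge\varepsilon$. Lemma 2 gives
$$|\rho(j\mid S\cap N_j)|\ge\varepsilon-16\theta^2=3\varepsilon/4.$$
The corresponding sample value is at least $\varepsilon/2$ in absolute value, so $j$ is reported. ∎

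### Proof of Theorem 4

We derive all three terms from one testing problem. Under $P_0$, let $U$ and $W$ be independent standard normal vectors, with $W\in\mathbb R^{dg}$. For unit vectors $p,w$ and $0<\beta\le1/2$, let $P_{p,w}$ be the Gaussian law with the same marginals and $\operatorname{Cov}(U,W)=\beta pw^\top$.

Draw $p$ and $w$ independently, as follows. The law of $p$ is any law for which, with $p'$ an independent copy, $p^\top p'$ is distributed as the average of $d$ independent uniform signs. To draw $w$, divide its coordinates into $d$ groups of size $g$. Independently in each group, set one uniformly chosen coordinate to $\pm1/\sqrt d$ with a uniform sign, and set the others to zero.

**Lemma 4** *If $l\beta^2\le d\log(eg)/12$, then the total variation distance between $P_0^{\otimes l}$ and the mixture $\mathbb E P_{p,w}^{\otimes l}$ is less than $1/3$.*

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials. Mehler's formula gives
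$$\frac{dP_{p,w}}{dP_0}=\sum_{k\ge0}\beta^kh_k(p^\top U)h_k(w^\top W).$$
By Hermite orthogonality, the inner product under $P_0$ of two such ratios is $(1-z)^{-1}$, where $z=\beta^2(p^\top p')(w^\top w')$. The chi-square divergence of the mixture therefore satisfies $1+\chi^2=\mathbb E(1-z)^{-l}$.

The variable $z$ is symmetric and $|z|\le1/4$. With $y=\operatorname{artanh}z$,
$$\tfrac12\big[(1-z)^{-l}+(1+z)^{-l}\big]=\cosh^l(y)\cosh(ly)\le\cosh(2ly)\le\cosh(3lz).$$
Hence $1+\chi^2\le\mathbb Ee^{3lz}$.

Put $x=p^\top p'$, $s=3l\beta^2/d$ and $\gamma=(\cosh s-1)/g$. The variable $d\,w^\top w'$ is a sum of $d$ independent terms, each equal to $\pm1$ with probability $1/(2g)$ and to zero otherwise. Since $\cosh(sx)-1\le x^2(\cosh s-1)$ for $|x|\le1$,
$$\mathbb E[e^{3lz}\mid x]=\Big(1+\frac{\cosh(sx)-1}{g}\Big)^d\le e^{\gamma dx^2}.$$

By hypothesis $s\le\frac14\log(eg)$, so the same inequality for $\cosh$ gives $\gamma\le e/32$. For an independent standard normal $Z$,
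$$\mathbb Ee^{\gamma dx^2}=\mathbb Ee^{\sqrt{2\gamma d}\,Zx}\le\mathbb Ee^{\gamma Z^2}=(1-2\gamma)^{-1/2}<1.1.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$. ∎

In each construction below, the observations are obtained from $(U,W)$ and independent noise by a rule that does not depend on $(p,w)$. Unused genes are independent standard normals. All the distributions are admissible.

**Locating one gene.** Take $d=1$, $g=n$ and $\beta=\varepsilon$. Let $U=Y$, let $p$ be a uniform sign, and let $W$ consist of all the genes.

Under $P_0$ we have $M=\emptyset$, while under each alternative $M=M_\varepsilon$ is a single gene. The event $\hat M\ne\emptyset$ thus has probability at most $1/3$ in the first case and at least $2/3$ in the second. Lemma 4 forces
$$l>\frac{\log(en)}{12\varepsilon^2}.\tag{4}$$
This proves the theorem for $m\le3$.

For $m\ge4$, let $d=\lfloor(m-1)/3\rfloor$, so that $d\ge m/6$ and $3d+1\le m$. Let $A$ and $A'$ be two groups of $d$ genes, each a standard normal vector, not containing gene 1. With independent standard normal noise variables $\xi,\xi'$, put
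$$Y=\mathbf1^\top A/\sqrt d+\xi,\qquad X_1=\mathbf1^\top A'/\sqrt d+\xi'.$$
Both variables have variance 2.

In the next two constructions, $(Y,A)$ is independent of all other genes under $P_0$, so $1\notin M$. Under each alternative $|M|\le3d+1$, and we show that $r_1\ge\varepsilon$. Lemma 4 then applies to the event $1\in\hat M$.

**Detecting an unknown combination.** Take $U=A$, $W=A'$, $g=1$ and $\beta=16\varepsilon\le1/9$. Let $p$ be uniform on $\{\pm1/\sqrt d\}^d$.

Choose coordinate sets $J$ and $J'$, each of size at least $d/2$, on which $p$ and $w$ respectively have constant sign. Let $R$ consist of the genes $A_J$ and $A'_{J'}$, and let $S$ consist of the remaining genes of $A$ and $A'$. Let $f,f'\in\mathbb R^R$ be the indicator vectors of the two parts of $R$, divided by $\sqrt d$. They are orthogonal and have norm at most 1.

The covariance of $(A,A')$ is $I+\Delta$, where $\|\Delta\|=\beta$. Thus
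$$\operatorname{Cov}(Y,X_1\mid X_S)=f^\top\big[\Delta_{RR}-\Delta_{RS}(I+\Delta_{SS})^{-1}\Delta_{SR}\big]f'.$$
The first term has absolute value $\beta|J||J'|/d^2\ge\beta/4$. The second has absolute value at most $\beta^2/(1-\beta)\le\beta/8$. Both conditional variances are at most 2, so $r_1\ge\beta/16=\varepsilon$. Lemma 4 gives
$$l>\frac{d}{3072\,\varepsilon^2}.\tag{5}$$

**Finding the conditioning genes.** Take $U=(A,A')$ and $p=(v,v)/\sqrt2$, with $v$ uniform on $\{\pm1/\sqrt d\}^d$. Let $W$ consist of $dg$ further genes, where $g=\lfloor(n-2d-1)/d\rfloor\ge1$. Set $\beta^2=16\varepsilon\le1/9$.

Choose $J=J'$ of size at least $d/2$ on which $v$ has constant sign, and define $R,S,f,f'$ as before. Given $W$, the covariance of $U$ is $I-\beta^2pp^\top$. Given also $X_S$, the covariance of $X_R$ is
$$I-\lambda p_Rp_R^\top,\qquad\lambda=\frac{\beta^2}{1-\beta^2\|p_S\|^2}\ge\beta^2.$$
Both $|f^\top p_R|$ and $|f'^\top p_R|$ are at least $1/(2\sqrt2)$. The conditional covariance of $Y$ and $X_1$ therefore has absolute value at least $\beta^2/8$, and $r_1\ge\beta^2/16=\varepsilon$. Lemma 4 gives
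$$l>\frac{d\log(eg)}{192\,\varepsilon}.\tag{6}$$

Finally, $n\le(g+4)d\le2gm$, so $\log(eg)\ge\frac12\log(en/m)$. Averaging (4), (5) and (6) proves the theorem. ∎
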